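\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\pitil}{\tilde{\pi}}
\newcommand{\wbar}{\overline{w}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Norm}[1]{\left\Vert{#1}\right\Vert}
\newcommand{\Expect}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\md}{\mathrm{d}}

\begin{document}

\title{\bf A short proof of ergodicity for adaptive, delayed-acceptance MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delayed-acceptance MCMC saves evaluations of an expensive posterior by
screening each proposal with a cheap surrogate. Sherlock, Golightly and
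Henderson learn the surrogate during the run, from evaluations stored in a
KD-tree, and prove that the resulting adaptive algorithm and its
pseudo-marginal version are ergodic. Their proof rests on Doeblin's
convergence theorem and on a coupling theorem of Roberts and Rosenthal. We
prove the same result, under the same assumptions, from first principles.
The idea is to measure how far the state is from being a draw from the
target that is \emph{independent of the tree}. One iteration shrinks this
distance by a fixed factor and adds at most twice the probability that the
tree changes; ergodicity follows on taking an upper limit. The proof uses no
second chain, no powers of a kernel and no convergence theorem for Markov
chains. For the adaptation schedule of the original article it also gives an
explicit error bound of order $1/n$.
\end{abstract}

\noindent{\it Keywords:} Adaptive MCMC; delayed acceptance; ergodicity;
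minorisation; pseudo-marginal MCMC.

\section{Introduction}
\label{sec:intro}

When a likelihood is costly to evaluate, a Metropolis-Hastings (MH)
algorithm can spend most of its budget on proposals that it then rejects.
The delayed-acceptance algorithm of \cite{CF05} discards many such proposals
using a cheap surrogate, and corrects for the error in the surrogate at a
second stage. \cite{SGH17}, henceforth SGH, build the surrogate from the
nearest earlier evaluations of the posterior or, in the pseudo-marginal
setting \citep{AR09}, of an unbiased estimator of it. The evaluations are
held in a KD-tree which grows as the algorithm runs. Adaptation can destroy
convergence even when every kernel preserves the target
\citep[e.g.][]{RR07,AT08}, and the main theorem of SGH, their Theorem~1,
gives conditions under which it does not.

The standard route to such a result, and the one taken by SGH, is that of
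\cite{RR07}. One first shows that the non-adaptive chains converge, uniformly
in the tuning parameter. One then couples the adaptive chain with a copy
whose adaptation has been frozen. Finally, one chooses a window long enough
for the copy to mix and late enough for the two chains to stay together. The
same plan underlies recent work such as \cite{BR24} and \cite{Chotard26}.

In this paper we replace all three stages by one inequality. Let $X_n$ and
$\Gamma_n$ be the state and the tree after $n$ iterations, let $Z$ be a draw
from the target, independent of the algorithm, and let $D_n$ be the total
variation distance between the laws of $(X_n,\Gamma_n)$ and $(Z,\Gamma_n)$.
A three-line calculation shows that
\begin{equation}
\label{eqn.key}
D_n\le(1-\epsilon)D_{n-1}+2a_n,
\end{equation}
where $\epsilon>0$ is a minorisation constant and $a_n$ is the probability of
updating the tree at iteration $n$. Since $a_n\to0$, it follows that
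$D_n\to0$.

The closest earlier idea that we know of is due to \cite{HHH09}. Their
adaptive independence sampler keeps the current state out of its training
data. As a result, the property of having the target distribution
conditionally on those data is preserved exactly, and a Doeblin condition
gives convergence. The algorithm of SGH may put the current state into the
tree, and $D_n$ measures the resulting failure of that property. The factor
$1-\epsilon$ comes from the classical device of subtracting a minorising
measure \citep{Doeblin38,Dobrushin56}. Our contribution is to apply that
device to the joint law, for which the recursion closes after a single step.
We compare this with other arguments in Section~\ref{sec.alternatives}.

Section~\ref{sec:algorithm} describes the algorithms,
Section~\ref{sec:theory} states the results and Section~\ref{sec:discuss}
discusses them. Complete proofs are in Appendix~\ref{app.proofs}.

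\section{Adaptive MCMC algorithm}
\label{sec:algorithm}

We treat the delayed-acceptance MH (daMH) algorithm and its pseudo-marginal
version (daPsMMH) together.

\subsection{Target and acceptance probabilities}

Let $\pi$ be the posterior density on $\Theta\subseteq\mathbb{R}^d$. An
expensive evaluation at $\theta$ returns $\pi(\theta)W$, where
$W\in\cW\subseteq[0,\infty)$ has a law $Q_\theta$ whose mean, $c>0$, does not
depend on $\theta$. The daMH algorithm is the case $\cW=\{1\}$. We write
$x=(\theta,w)$ and $x^*=(\theta^*,w^*)$ for points of
$\cX:=\Theta\times\cW$, and set
\[
\lambda(\md x):=\md\theta\,Q_\theta(\md w),
\qquad
\pitil(x):=\pi(\theta)w/c.
\]
Then $\pitil$ is a probability density with respect to $\lambda$, with
$\theta$-marginal $\pi$. We use the same symbol for the distribution.

The fixed kernel has proposal density $q(\theta^*|\theta)$. Its acceptance
probabilities with exact and with estimated posteriors are, respectively,
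\[
\alpha_{MH}(\theta,\theta^*):=
1\wedge\frac{\pi(\theta^*)q(\theta|\theta^*)}{\pi(\theta)q(\theta^*|\theta)},
\qquad
\alpha_{PM}(x,x^*):=
1\wedge\frac{\pitil(x^*)q(\theta|\theta^*)}{\pitil(x)q(\theta^*|\theta)};
\]
the two coincide for daMH. Each tree $\gamma\in\cG$ supplies a surrogate
$h_\gamma:\Theta\to[0,\infty)$. In SGH this is a weighted average over
nearest neighbours, but we need only that it is jointly measurable in
$(\gamma,\theta)$. The delayed-acceptance kernel has proposal density
$q'(\theta^*|\theta)$, and its Stage One and Stage Two acceptance
probabilities are
\[
\alpha_{1,\gamma}(x,x^*):=
1\wedge\frac{h_\gamma(\theta^*)q'(\theta|\theta^*)}
{h_\gamma(\theta)q'(\theta^*|\theta)},
\qquad
\alpha_{2,\gamma}(x,x^*):=
1\wedge\frac{\pitil(x^*)h_\gamma(\theta)}{\pitil(x)h_\gamma(\theta^*)}.
\]
In the degenerate case $h_\gamma(\theta)h_\gamma(\theta^*)=0$ the
delayed-acceptance proposal is rejected. Any other ratio with a zero
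denominator is read as $+\infty$.

\subsection{Adaptive, delayed-acceptance algorithm}

Fix $\beta\in(0,1)$ and probabilities $p_1,p_2,\dots$ with $p_i\to0$. Let
$i_n$ count the expensive evaluations made by the end of iteration $n$.

\medskip
\noindent\textbf{Algorithm 1} (SGH): \textit{iteration $n$, from state
$X_{n-1}=x$ and tree $\Gamma_{n-1}=\gamma$.}
\begin{enumerate}
\item Independently of the past, choose Step 2 with probability $\beta$ and
Step 3 otherwise. In either case finish with Step 4.
\item \textbf{Fixed kernel}: Draw $\theta^*\sim q(\cdot|\theta)$ and make an
expensive evaluation there, so that $w^*\sim Q_{\theta^*}$. Accept $x^*$ with
probability $\alpha_{PM}(x,x^*)$.
\item \textbf{Delayed acceptance}: Draw $\theta^*\sim q'(\cdot|\theta)$.
\begin{enumerate}
\item \textbf{Stage One}: Reject with probability $1-\alpha_{1,\gamma}$,
which does not involve $w^*$.
\item \textbf{Stage Two}: If the proposal survives, make an expensive
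evaluation, so that $w^*\sim Q_{\theta^*}$, and accept $x^*$ with probability
$\alpha_{2,\gamma}(x,x^*)$.
\end{enumerate}
\item Set $X_n=x^*$ after an acceptance and $X_n=x$ otherwise. If an
expensive evaluation was made, append it to a waiting list and, with
probability $p_{i_n}=p_{i_{n-1}+1}$, empty the list into the tree. Call the
resulting tree, changed or not, $\Gamma_n$.
\end{enumerate}

\section{Theory}
\label{sec:theory}

We write $\Law(\cdot)$ for the law of a random variable. The total variation
distance between two probability measures is
\[
\Norm{\mu_1-\mu_2}:=\sup_A|\mu_1(A)-\mu_2(A)|
=\sup_{0\le f\le1}\left(\int f\,\md\mu_1-\int f\,\md\mu_2\right),
\]
where the suprema are over measurable sets and functions. As in \cite{RR07},
the algorithm is \emph{ergodic} if $\Norm{\Law(X_n)-\pitil}\to0$ for every
initial state and tree. In particular, the law of the parameter then
converges to $\pi$.

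\subsection{Ergodicity}

The two assumptions and the theorem below are those of SGH.

\begin{assumption}
\label{assump.minor}
For some $\delta>0$ and some probability density $\nu$ on $\Theta$, every
pair $\theta,\theta^*\in\Theta$ satisfies
$q(\theta^*|\theta)\alpha_{MH}(\theta,\theta^*)\ge\delta\nu(\theta^*)$.
\end{assumption}

\begin{assumption}
\label{assump.wbar}
The weights are bounded: $\cW\subseteq[0,\wbar]$ for some finite $\wbar$.
\end{assumption}

\begin{theorem}
\label{thrm.main}
Let Assumption~\ref{assump.minor} hold. Then the adaptive daMH algorithm is
ergodic. If Assumption~\ref{assump.wbar} also holds, then so is the adaptive
daPsMMH algorithm.
\end{theorem}

\subsection{A one-step inequality}

Theorem~\ref{thrm.main} comes from the following statement, in which $\cX$
and $\cG$ may be any measurable spaces and $\pitil$ any distribution on
$\cX$. The process need not be Markov, so the waiting list and the counter
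require no attention.

\begin{proposition}
\label{prop.key}
Let $P_\gamma(x,\cdot)$ be Markov kernels on $\cX$, jointly measurable in
$(x,\gamma)$. Let $(X_n,\Gamma_n)_{n\ge0}$ be a process such that, given
$(X_{n-1},\Gamma_{n-1})$, the law of $X_n$ is
$P_{\Gamma_{n-1}}(X_{n-1},\cdot)$. Suppose that
\begin{enumerate}
\item[(a)] every $P_\gamma$ leaves $\pitil$ invariant;
\item[(b)] $P_\gamma(x,\cdot)\ge\mu(\cdot)$ for all $x$ and $\gamma$, where
$\mu$ is a measure of total mass $\epsilon>0$;
\item[(c)] $\Gamma_n=\Gamma_{n-1}$ outside an event of probability at most
$a_n$.
\end{enumerate}
Let $Z\sim\pitil$ be independent of the process. Then
\[
D_n:=\Norm{\Law(X_n,\Gamma_n)-\Law(Z,\Gamma_n)}
\]
satisfies \eqref{eqn.key} for all $n\ge1$. If $a_n\to0$, then
$\Norm{\Law(X_n)-\pitil}\le D_n\to0$.
\end{proposition}

To see why the tree must be kept in the distance, consider a two-state
example of the kind discussed by \cite{AT08}. Let $\pitil$ be uniform on
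$\{0,1\}$, and let $P_0$ and $P_1$ switch the state with probabilities $1/4$
and $3/4$, so that we may take $\epsilon=1/2$. Let $X_0\sim\pitil$ and
$\Gamma_1=\Gamma_0=X_0$. Then $X_1=0$ with probability $3/4$, so the distance
of the state from the target \emph{rises} from $0$ to $1/4$. The joint
distance registers the dependence that causes this, and it falls from
$D_0=1/2$ to $D_1=1/4$.

\subsection{Rate of convergence}

Iterating \eqref{eqn.key} gives explicit bounds. We record the one for the
schedule used in the simulation studies of SGH; it is not needed for
Theorem~\ref{thrm.main}.

\begin{corollary}
\label{cor.rate}
In the setting of Theorem~\ref{thrm.main}, let $p_i=(1+\kappa i)^{-1}$ with
$\kappa>0$, and put $\epsilon=\beta\delta c/\wbar$, where $c=\wbar=1$ for
daMH. For every initial state and tree, and all $n\ge1$,
\[
\Norm{\Law(X_n)-\pitil}\le(1-\epsilon)^n+\frac{2}{\kappa\beta\epsilon^2n}.
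\]
\end{corollary}

\section{Discussion}
\label{sec:discuss}

We have proved the ergodicity theorem of SGH by strengthening its conclusion:
the state converges to the target and also becomes independent of the current
tree. The stronger statement is the easier one to prove, because it can be
followed one iteration at a time.

Conditions (a) and (b) of Proposition~\ref{prop.key} are checked by the same
short calculations as in SGH, which we give in full. For (c) one needs
$i_n\to\infty$. In their proof of Theorem~1, SGH obtain this from uniform
ergodicity and a lower bound on acceptance rates due to \cite{RT96}. It is
enough that every use of the fixed kernel is expensive, whether or not its
proposal is accepted, a fact that SGH use elsewhere.

The simplification has a definite scope. Proposition~\ref{prop.key} uses a
one-step minorisation and adaptations that are rare, both of which hold in
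Theorem~\ref{thrm.main}. The theorem of \cite{RR07} also allows frequent,
small adaptations, and we do not reprove it in that generality. Nor do we
revisit the supplementary Theorems~2 and~3 of SGH, which concern the choice
of $\beta$ and a modified algorithm.

\subsection{Alternatives to the one-step inequality}
\label{sec.alternatives}

The argument of \cite{RR07} can itself be shortened under (a)--(c). Freezing
the tree at iteration $n-m$ gives
\[
\Norm{\Law(X_n)-\pitil}\le
\sup_{x,\gamma}\Norm{P_\gamma^m(x,\cdot)-\pitil}+\sum_{j=n-m+1}^{n-1}a_j.
\]
Even in this form one must construct the frozen chain jointly with the real
one, prove Doeblin's theorem to bound the first term by $(1-\epsilon)^m$
\citep[see][]{RR04}, and then choose $m$. The proof of
Proposition~\ref{prop.key} amounts to the inductive step of Doeblin's theorem
alone, with one error term added. Dispensing with the window also improves
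the result: when $a_j$ is of order $1/j$, the best choice of $m$ gives a
bound of order $(\log n)/n$, against $1/n$ in Corollary~\ref{cor.rate}.

The comparison with powers of a frozen kernel can also be made analytically,
through telescoping sums \citep[e.g.][]{AtR05,AT08,FMP11}; for rates of
convergence see also \cite{AA07}. Unrolling \eqref{eqn.key} produces a sum of
a similar kind, and we claim no novelty for bounds of that form. The saving
is that $D_n$ is a supremum over test functions of the state \emph{and} the
tree. This class is preserved by one step of the kernel, so no power of a
kernel has to be introduced or estimated.

A third approach uses the Poisson equation and a martingale decomposition
\citep{AM06}; \cite{LV26} give an accessible account. It is directed at laws
of large numbers and central limit theorems for averages along the chain,
which do not by themselves imply convergence of $\Law(X_n)$; see
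\cite{CLR18}.

\appendix
\numberwithin{equation}{section}

\section{Proofs of Proposition 1, Theorem 1 and Corollary 1}
\label{app.proofs}

\subsection{Proof of Proposition \ref{prop.key}}

Given a measurable $f:\cX\times\cG\to[0,1]$, define
\[
g(x,\gamma):=\int f(y,\gamma)\,\{P_\gamma(x,\md y)-\mu(\md y)\}.
\]
By (b), the measure in braces is non-negative and has mass $1-\epsilon$, so
$0\le g\le1-\epsilon$. Then
\begin{align*}
\Expect{f(X_n,\Gamma_n)-f(Z,\Gamma_n)}
&\le\Expect{f(X_n,\Gamma_{n-1})-f(Z,\Gamma_{n-1})}+2a_n\\
&=\Expect{g(X_{n-1},\Gamma_{n-1})-g(Z,\Gamma_{n-1})}+2a_n\\
&\le(1-\epsilon)D_{n-1}+2a_n.
\end{align*}
The first line applies (c) to each of the two terms, and the last uses the
definition of $D_{n-1}$. For the middle line, put
$C:=\mathbb{E}\int f(y,\Gamma_{n-1})\,\mu(\md y)$. The conditional law of
$X_n$ gives
$\Expect{f(X_n,\Gamma_{n-1})}=\Expect{g(X_{n-1},\Gamma_{n-1})}+C$. Condition
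(a) and the independence of $Z$ give
$\Expect{f(Z,\Gamma_{n-1})}=\Expect{g(Z,\Gamma_{n-1})}+C$, and $C$ cancels.

Taking the supremum over $f$ proves \eqref{eqn.key}. If $a_n\to0$, then
$L:=\limsup_nD_n\in[0,1]$ satisfies $L\le(1-\epsilon)L$, so $L=0$. Finally,
restricting to functions of $x$ alone shows that
$\Norm{\Law(X_n)-\pitil}\le D_n$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thrm.main}}

For daMH, Assumption~\ref{assump.wbar} holds with $\wbar=1$, so one argument
covers both algorithms. Given the past, with $X_{n-1}=x$ and
$\Gamma_{n-1}=\gamma$, Algorithm~1 accepts a move to $x^*$ with
$\lambda$-density
\[
t_\gamma(x,x^*):=\beta\,q(\theta^*|\theta)\,\alpha_{PM}
+(1-\beta)\,q'(\theta^*|\theta)\,\alpha_{1,\gamma}\,\alpha_{2,\gamma},
\]
and otherwise stays at $x$. This defines $P_\gamma$. We check the conditions
of Proposition~\ref{prop.key}.

\medskip
\noindent\textbf{(a) Invariance.} From the definitions of the acceptance
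probabilities,
\begin{align*}
\pitil(x)q(\theta^*|\theta)\,\alpha_{PM}
&=\min\left\{\pitil(x)q(\theta^*|\theta),\,
\pitil(x^*)q(\theta|\theta^*)\right\},\\
\pitil(x)q'(\theta^*|\theta)\,\alpha_{1,\gamma}\,\alpha_{2,\gamma}
&=\min\left\{h_\gamma(\theta)q'(\theta^*|\theta),\,
h_\gamma(\theta^*)q'(\theta|\theta^*)\right\}
\min\left\{\frac{\pitil(x)}{h_\gamma(\theta)},
\frac{\pitil(x^*)}{h_\gamma(\theta^*)}\right\},
\end{align*}
where the second expression is read as zero if
$h_\gamma(\theta)h_\gamma(\theta^*)=0$. Both are symmetric in $x$ and $x^*$,
and hence so is $\pitil(x)t_\gamma(x,x^*)$. This is detailed balance, so
$P_\gamma$ leaves $\pitil$ invariant.

\medskip
\noindent\textbf{(b) Minorisation.} For $r\ge0$, $0<w\le\wbar$ and
$0\le w^*\le\wbar$, we have $1\wedge(rw^*/w)\ge(1\wedge r)\,w^*/\wbar$. Hence
$\alpha_{PM}\ge\alpha_{MH}\,w^*/\wbar$. This also holds when the denominator
in $\alpha_{PM}$ vanishes, since then $\alpha_{PM}=1$. By
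Assumption~\ref{assump.minor},
\[
P_\gamma(x,\md x^*)\ge\beta\,q(\theta^*|\theta)\,\alpha_{PM}\,\lambda(\md x^*)
\ge\frac{\beta\delta}{\wbar}\,\nu(\theta^*)\,w^*\,\lambda(\md x^*)
=:\mu(\md x^*).
\]
Each $Q_\theta$ has mean $c$, so $\mu$ has mass
$\epsilon=\beta\delta c/\wbar>0$.

\medskip
\noindent\textbf{(c) Rare adaptation.} Given the past, iteration $n$ updates
the tree with probability at most $p_{i_{n-1}+1}$, so we may take
$a_n=\Expect{p_{i_{n-1}+1}}$. Let $B_n$ be the number of the first $n$
iterations that use the fixed kernel. Each of these makes an expensive
evaluation, and they are chosen by independent trials with success
probability $\beta>0$, so $i_n\ge B_n\to\infty$ almost surely. Since
$p_i\to0$, bounded convergence gives $a_n\to0$.

\medskip
Proposition~\ref{prop.key} now gives $\Norm{\Law(X_n)-\pitil}\to0$.
\hfill$\blacksquare$

\medskip
SGH also state a generic form of the theorem (their Theorem~6). There the
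delayed-acceptance kernels are replaced by arbitrary $\pitil$-invariant
kernels, and iteration $n$ adapts with probability $p_n$. The same proof
applies: (a) needs only the first of the two identities, (b) uses only the
fixed kernel, and (c) holds with $a_n=p_n$.

\subsection{Proof of Corollary \ref{cor.rate}}

Since $i_{j-1}\ge B_{j-1}\sim\mathrm{Binomial}(j-1,\beta)$,
\[
a_j\le\frac1\kappa\,\Expect{\frac{1}{1+B_{j-1}}}
=\frac{1-(1-\beta)^j}{\kappa\beta j}\le\frac{1}{\kappa\beta j}.
\]
Iterate \eqref{eqn.key} from $D_0\le1$, and use $1/j\le(n-j+1)/n$ for
$1\le j\le n$, to obtain
\[
D_n\le(1-\epsilon)^n+2\sum_{j=1}^n(1-\epsilon)^{n-j}a_j
\le(1-\epsilon)^n+\frac{2}{\kappa\beta n}
\sum_{l=0}^\infty(l+1)(1-\epsilon)^l.
\]
The last series sums to $\epsilon^{-2}$. \hfill$\blacksquare$

\end{document}
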